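\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\head}[1]{\par\medskip{\emph{\textbf{#1:}}}}
\newcommand{\pf}{\par{\emph{\textbf{Proof:}}} }
\newcommand{\done}{\hfill$\blacksquare$\par}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Rcw}{R_{\mathrm{cw}}}
\newcommand{\Runc}{R_{\mathrm{unc}}}
\newcommand{\Rcut}{R_{\mathrm{cut}}}
\begin{document}

\title{When Popularity Can Be Exploited in Coded Caching:\\
A Square-Root Law for Content-Wise Prefetching of Large Libraries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the expected traffic rate of coded caching with $N$ contents, $K$ users, cache size $M$ and i.i.d.\ requests, to first order as $K\to\infty$. Prefetching is called content-wise if each cache is divided among the contents; both the code applied to each content and the delivery may be nonlinear. For such prefetching and $K=o(N)$, the popularity-blind scheme of Maddah-Ali and Niesen is optimal for every fixed $KM/N$ if and only if, for every $x$, the most popular fraction $x$ of the library asymptotically draws at most a fraction $\sqrt{x}$ of the requests. This determines the tradeoff in that setting for Zipf exponents $v\le 1/2$. For $KM\le N$ the converse holds for all schemes. For $v>1/2$, $v\ne1$, in the scaling regimes specified below, spreading the cache evenly over the most popular contents is not first-order optimal, although for $v>1$ it is within a factor $1.089$ of the best content-wise scheme. For any popularity under which almost all requests are distinct, we also find the initial segment of the tradeoff among all schemes.
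\end{abstract}

\head{Model} A server holds independent contents $W_1,\dots,W_N$, each uniform on $F$ bits. Lengths and entropies are measured in units of $F$ bits. User $k\in[K]$ prefetches a function $Z_k$ of the contents, of length at most $M$. The entries of the request vector $d=(d_1,\dots,d_K)$ are i.i.d.\ with popularity $p_1\ge\dots\ge p_N$. The server broadcasts a message $X$ of length $R_d$, and user $k$ recovers $W_{d_k}$ from $(d,X,Z_k)$ without error. The traffic rate is $R=\E R_d$. Since $F$ may be arbitrarily large, we split contents in arbitrary proportions and ignore rounding.

The prefetching is \emph{content-wise} if $Z_k=(Z_{k1},\dots,Z_{kN})$, where $Z_{kn}$ is any function of $W_n$. In that case we put
\begin{equation*}
u_n=\frac1K\sum_{k=1}^K H(Z_{kn}),\qquad\text{so that}\qquad 0\le u_n\le1,\quad \sum_n u_n\le M .
\end{equation*}
The vector $(u_n/M)$ plays the role of the caching distribution $Q$ of \cite{wtl}. The prefetching is \emph{uncoded} if each $Z_{kn}$ is a subset of the bits of $W_n$. It has \emph{cutoff} $n_1$ if it is content-wise, with $u_n\le M/n_1$ for $n\le n_1$ and $u_n=0$ for $n>n_1$. Let $R^*$, $\Rcw$, $\Runc$ and $\Rcut$ be the infima of $R$ under arbitrary, content-wise, uncoded and cutoff prefetching. The delivery is never restricted, and $R^*\le\Rcw\le\min\{\Runc,\Rcut\}$.

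Write $P_n=p_1+\dots+p_n$. Let $\D$ be the set of requested contents, and let $\lambda_n=\PP(n\in\D)=1-(1-p_n)^K\le Kp_n$. For a nonnegative vector $w$ and a real $\tau\ge0$, define
\begin{equation*}
w(A)=\sum_{n\in A}w_n,\qquad
\sigma(w)=\max_{\emptyset\ne A\subseteq[N]}\frac{w(A)^2}{|A|},\qquad
g(\tau)=\max_{T\in\{1,2,\dots\}}\frac{2T-\tau}{T(T+1)} .
\end{equation*}
The function $g$ is the linear interpolation of $1/(\tau+1)$ between integers. Thus $1/(\tau+1)\le g(\tau)\le1/\tau$, and $g(\tau)=1-\tau/2$ for $\tau\le1$. Zipf popularity with exponent $v$ means $p_n\propto n^{-v}$.

\head{Earlier work} Wang, Tian and Liu \cite{wtl} ask which caching distribution suits Zipf popularity, and compare upper and lower bounds up to constant factors. Cutoff prefetching is order-optimal for Zipf laws \cite{ji} and for general popularity \cite{zlw}; see also \cite{nm}. At that precision, popularity may be ignored whenever $v<1$. The best uncoded placement for the standard XOR delivery is found in \cite{jin,dd1}. Exact tradeoffs for nonuniform popularity under uncoded prefetching are known for two contents \cite{sqg} and for two users \cite{dd2}; the latter paper also treats distinct requests under popularity-first placements. Theorems 4--7 below concern leading constants for many contents and many users, and their converses allow coded prefetching.

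\head{Lemma 1} Let $L\ge1$ be an integer and $0\le\tau\le L$. There is a content-wise prefetching that stores a fraction $\tau/L$ of each content and allows any set of at most $L$ users to be served with a message of length at most $Lg(\tau)$. For $L=K$ it can be taken uncoded.

\pf By memory sharing it suffices to treat an integer $\tau=T$. The case $T=0$ is unicast, so let $T\ge1$. Over a large field $\mathbb F$ of characteristic two, take Vandermonde vectors $e_1,\dots,e_{K+L}\in\mathbb F^L$, any $L$ of which form a basis. Regard a content as a linear functional on the exterior power $\Lambda^T\mathbb F^L$. User $k$ stores its restriction to $e_k\wedge\Lambda^{T-1}\mathbb F^L$, which is a fraction $\binom{L-1}{T-1}/\binom LT=T/L$ of it.

Extend the set of users to be served to an $L$-subset $G$ of $[K+L]$. The values $W_{n,S}=W_n(\bigwedge_{j\in S}e_j)$, for the $T$-subsets $S$ of $G$, are coordinates of $W_n$. User $k$ knows those with $k\in S$. For each $(T+1)$-subset $C$ of $G$, the server sends
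\begin{equation}\label{xor}
X_C=\sum_{k\in C}W_{d_k,C\setminus\{k\}},
\end{equation}
where the added indices contribute zero. Each served user recovers all of its missing coordinates. The total length is $(L-T)/(T+1)\le Lg(T)$. For $L=K$ we may always take $G=[K]$, so the coordinates are fixed in advance. \done

The case $L=K$ is the scheme of Maddah-Ali and Niesen \cite{man}. Serving an unknown subset of the users is the hotplug problem of \cite{mt,tun}, and exterior powers appear similarly in determinant codes \cite{em}. We do not claim Lemma 1 as new.

For the next two lemmas, fix a content-wise scheme, a request vector $d$, and $D$ users with distinct requests, listed in any order. Relabel so that user $k$ requests $W_k$ for $k\le D$, and set all other contents to zero. Then $H(X)\le R_d$, and $W_k$ is a function of $(X,Z_{k1},\dots,Z_{kD})$. A \emph{view} of content $j$ is a finite random variable $V$, jointly distributed with the uniform variable $W_j$, that determines $Z_{jj}$. Put
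\begin{equation*}
\alpha(V)=H(W_j|V),\qquad \beta_k(V)=H(Z_{kj}|V).
\end{equation*}
These numbers depend only on the law of the pair $(W_j,V)$.

\head{Lemma 2} Given views $V_1,\dots,V_D$ of contents $1,\dots,D$, there are views $V_1',\dots,V_D'$ of the same contents such that
\begin{align}
\sum_{j=1}^D\big[\alpha(V_j)-\alpha(V_j')\big]&\le R_d,\label{stepa}\\
\sum_{j<k}\big[\beta_k(V_j)-\beta_k(V_j')\big]&\ge\alpha(V_k'),\qquad 1\le k\le D.\label{stepb}
\end{align}

\pf Realize the $D$ pairs $(W_j,V_j)$ independently and form the message $X$. Let $\mathbf V=(V_1,\dots,V_D)$ and
\begin{equation*}
V_j'=(X,\mathbf V,W_{j+1},\dots,W_D).
\end{equation*}
By independence, the $j$th term of \eqref{stepa} equals $I(W_j;X|\mathbf V,W_{j+1},\dots,W_D)$. These terms add up to at most $H(X)$.

Let $Y=(Z_{k1},\dots,Z_{k,k-1})$. The variable $V'_k$ determines $X$ and every $Z_{kj}$ with $j\ge k$, so $(V_k',Y)$ determines $W_k$. Hence
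\begin{equation*}
\alpha(V_k')=I(W_k;Y|V_k')=H(Y|V_k')-H(Y|V_k',W_k).
\end{equation*}
The first entropy is at most $\sum_{j<k}\beta_k(V_j)$. The second equals
\begin{equation*}
\sum_{j<k}H(Z_{kj}|V_k',W_k,Z_{k,j+1},\dots,Z_{k,k-1})\ \ge\ \sum_{j<k}\beta_k(V_j'),
\end{equation*}
because the conditioning in the $j$th term is a function of $V_j'$. This proves \eqref{stepb}. \done

\head{Lemma 3} For all positive integers $T,c_1,\dots,c_D$,
\begin{equation}\label{weighted}
\binom{T+1}{2}R_d\ge\sum_{k=1}^D\left[Tc_k\big(1-H(Z_{kk})\big)-\binom{c_k}{2}\right]-\sum_{j<k}c_jc_kH(Z_{kj}).
\end{equation}

\pf We iterate Lemma 2, feeding the view of content $j$ back with a delay of $c_j$ rounds. Put $V_j^i=Z_{jj}$ for $i\le0$. In round $i=1,\dots,T$, apply Lemma 2 to $(V_j^{i-c_j})_j$ and call the result $(V_j^i)_j$. Only the law of each pair is carried from one round to another. Write $\alpha_j^i=\alpha(V_j^i)$, so that $\alpha_j^0=1-H(Z_{jj})$.

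Adding \eqref{stepa} over the first $m$ rounds gives
\begin{equation*}
\sum_jc_j\alpha_j^0\le mR_d+\sum_j\ \sum_{i=m-c_j+1}^{m}\alpha_j^i .
\end{equation*}
Now add over $m=1,\dots,T$. For fixed $j$, each index $i\ge1$ occurs at most $c_j$ times. The indices $i\le0$ occur at most $\binom{c_j}2$ times in total, and $\alpha_j^i\le1$. Therefore
\begin{equation}\label{sumrounds}
T\sum_kc_k\alpha_k^0\le\binom{T+1}2R_d+\sum_k\binom{c_k}{2}+\sum_kc_k\sum_{i=1}^T\alpha_k^i .
\end{equation}
Adding \eqref{stepb} over all rounds and telescoping gives
\begin{equation*}
\sum_{i=1}^T\alpha_k^i\le\sum_{j<k}c_j\beta_k(V_j^0)\le\sum_{j<k}c_jH(Z_{kj}).
\end{equation*}
Substituting this in \eqref{sumrounds} proves \eqref{weighted}. \done

With unit weights, \eqref{weighted} has the form of the tradeoff for regenerating codes in which a node is repaired from all the others. The iteration is an entropic version of the rank argument of Prakash and Krishnan \cite{pk} for linear codes. The recent preprint \cite{regen}, which we know only by its title, may contain the unit-weight case. The unequal weights are what we use for Zipf exponents above $1/2$.

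\head{Theorem 1} For all $N,K,M$, every popularity and every $n\le N$,
\begin{equation*}
\Rcut\le K(1-P_n)+KP_n\,g\!\left(\frac{KMP_n}{n}\right)+3K^{2/3}.
\end{equation*}

\pf Requests for contents beyond $n$ are unicast. If $M\ge n$, every user stores the first $n$ contents. Otherwise apply Lemma 1 to these contents with $L=\lceil KP_n+K^{2/3}\rceil$ and $\tau=KMP_n/n$, so that $\tau/L\le M/n$. By Chebyshev's inequality, more than $L$ users request them with probability at most $K^{-1/3}$. In that event all users are served by unicast. \done

\head{Theorem 2} Consider any content-wise scheme and any popularity. Let $T\ge1$ and $c_1,\dots,c_N\ge0$ be integers, and put $w_n=\lambda_nc_n$. Then
\begin{align}
\binom{T+1}2R&\ge\sum_n\lambda_n\left[Tc_n-\binom{c_n}2\right]-T\sum_nw_nu_n-\sum_{m<n}w_mw_n\min\{u_m,u_n\}\label{lbu}\\
&\ge\sum_n\lambda_n\left[Tc_n-\binom{c_n}2\right]-T\sqrt{\sigma(w)M}-\frac{\sigma(w)M}{2}.\label{lbint}
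\end{align}
For real $c_n\ge0$, again with $w_n=\lambda_nc_n$,
\begin{equation}\label{lbreal}
R\ge\sum_n\lambda_n(2c_n-c_n^2)-2\sqrt{\sigma(w)M}-\sigma(w)M .
\end{equation}
If the prefetching has cutoff $n_1$ and $u=M/n_1$, then for every $A\subseteq[n_1]$,
\begin{equation}\label{lbcut}
R\ge\sum_{n>n_1}\lambda_n+\lambda(A)\,\frac{2T(1-u)-u\lambda(A)}{T(T+1)} .
\end{equation}

\pf 1) For each $n\in\D$ with $c_n\ge1$, choose one of its requesters $k(n)$ uniformly at random. Apply Lemma 3 to these users, with their contents listed by nondecreasing $u_n$. The law of $d$ is invariant under permutations of the users. So, given $\D$, each $k(m)$ is uniform on $[K]$, and $H(Z_{k(m),n})$ has mean $u_n$. Moreover, $(1-p_m-p_n)^K\le(1-p_m)^K(1-p_n)^K$ gives
\begin{equation}\label{negcor}
\PP(m,n\in\D)\le\lambda_m\lambda_n\qquad(m\ne n).
\end{equation}
Taking expectations in \eqref{weighted} proves \eqref{lbu}.

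2) Let $A_y=\{n:u_n>y\}$. Since $\int_0^\infty|A_y|\,dy=\sum_nu_n$,
\begin{equation}\label{layer}
\sum_{m<n}w_mw_n\min\{u_m,u_n\}\le\frac12\int_0^\infty w(A_y)^2\,dy\le\frac{\sigma(w)}2\sum_nu_n .
\end{equation}
Likewise $\sum_nw_nu_n=\int_0^1w(A_y)\,dy\le\sqrt{\sigma(w)M}$ by the Cauchy--Schwarz inequality. This proves \eqref{lbint}.

3) For \eqref{lbreal}, use \eqref{lbint} with the weights $\lfloor Tc_n\rfloor$, divide by $T^2/2$ and let $T\to\infty$. For \eqref{lbcut}, use \eqref{lbu} with $c_n=1$ on $A$, $c_n=T$ for $n>n_1$, and $c_n=0$ elsewhere. \done

The next bound allows coding across contents. It combines the chain inequality of \cite[Lemma 2]{yma} with the sum-rate argument for multilevel diversity coding \cite{ryh}.

\head{Theorem 3} Let $0<\epsilon\le1/2$ and $K\ge4\epsilon^{-4}$. Let $\B$ be a set of contents with $\lambda_n\le\epsilon$ for all $n\in\B$. Then
\begin{equation*}
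R^*\ge\lambda(\B)-\frac{1+\epsilon}{1-\epsilon}\cdot\frac{\sigma(\lambda\mathbf 1_\B)M}{2}-3\epsilon K .
\end{equation*}

\pf 1) Fix any scheme. We first construct a substitute for the caching distribution. Let $h(s|A)$ be the average of $H(Z_S|W_A)$ over all sets $S$ of $s$ users. Han's inequality \cite{han} states that $h(s|A)/s$ is nonincreasing in $s$. For $n\notin A$, let
\begin{equation*}
I_n(s|A)=h(s|A)-h(s|A\cup\{n\}).
\end{equation*}
This is the average of $I(W_n;Z_S,W_A)$. It is therefore at most $1$, and nondecreasing in both $s$ and $A$.

Given integers $s_n\in[K]$, list the contents outside $A$ as $n_1,n_2,\dots$ by nondecreasing $s_n$. Put $A_i=A\cup\{n_1,\dots,n_i\}$. Then
\begin{equation}\label{smdc}
\sum_{n\notin A}\frac{I_n(s_n|A)}{s_n}\le\sum_i\frac{h(s_{n_i}|A_{i-1})-h(s_{n_i}|A_i)}{s_{n_i}}\le M,
\end{equation}
where the last step telescopes because $h(s_{n_i}|A_i)/s_{n_i}\ge h(s_{n_{i+1}}|A_i)/s_{n_{i+1}}$. For $n\in\B$ define
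\begin{equation*}
\tilde u_n=\max_{s\in[K]}\frac1s\,\E\big[I_n(s|\D)\,\big|\,n\notin\D\big].
\end{equation*}
Take $A=\D$ and the maximizing values of $s$ in \eqref{smdc}. Averaging over $\D$ gives $\sum_{n\in\B}\tilde u_n\le M/(1-\epsilon)$.

2) Order $\B$ by nonincreasing $\tilde u_n$. Let $n_1,n_2,\dots$ now be the requested contents of $\B$ in this order, and let $k_1,k_2,\dots$ be uniformly chosen requesters of them. Put $U_i=(Z_{k_1},\dots,Z_{k_i},W_{n_1},\dots,W_{n_{i-1}})$. Decodability gives $H(X|U_i)\ge H(W_{n_i}|U_i)+H(X|U_{i+1})$, so $R_d\ge\sum_iH(W_{n_i}|U_i)$. Given $\D$, the set $\{k_1,\dots,k_i\}$ is a uniform $i$-subset of the users. Writing $i_n$ for the position of $n$ in the list, we obtain
\begin{equation}\label{chain}
R\ge\sum_{n\in\B}\lambda_n\Big(1-\E\big[I_n(i_n|\D\setminus\{n\})\,\big|\,n\in\D\big]\Big).
\end{equation}

3) Start from a request vector conditioned on $n\in\D$, and redraw every request for $n$ from the popularity conditioned to avoid $n$. This coupling shows that $\D\setminus\{n\}$ is stochastically smaller given $n\in\D$ than given $n\notin\D$. Hence, for each fixed $s$,
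\begin{equation*}
\E\big[I_n(s|\D\setminus\{n\})\,\big|\,n\in\D\big]\le s\tilde u_n .
\end{equation*}
It also shows that, given $n\in\D$, the number $i_n-1$ is stochastically at most the unconditional number of requested predecessors of $n$ in $\B$. Let $\mu_n$ be the mean of the latter. By \eqref{negcor}, its variance is at most $\mu_n$. If $\mu_n\ge\epsilon K$, then
\begin{equation*}
\PP\big(i_n>(1+\epsilon)\mu_n\,\big|\,n\in\D\big)\le\frac{\mu_n}{(\epsilon\mu_n-1)^2}\le\frac4{\epsilon^3K}\le\epsilon ,
\end{equation*}
so the expectation in \eqref{chain} is at most $(1+\epsilon)\mu_n\tilde u_n+\epsilon$. The contents with $\mu_n<\epsilon K$ have total $\lambda$-mass at most $2\epsilon K$, and $\lambda(\B)\le K$. Thus
\begin{equation*}
R\ge\lambda(\B)-3\epsilon K-(1+\epsilon)\sum_{n\in\B}\lambda_n\mu_n\tilde u_n .
\end{equation*}
The last sum equals the sum of $\lambda_m\lambda_n\min\{\tilde u_m,\tilde u_n\}$ over the unordered pairs in $\B$. Inequality \eqref{layer}, applied to $\tilde u$, completes the proof. \done

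\head{Theorem 4 (small caches, all schemes)} Consider any sequence of systems with $K\to\infty$ and $\sum_n\lambda_n/K\to1$, so that almost all requests are distinct. Let $n^*$ maximize $P_n^2/n$. If $M\le n^*/(KP_{n^*})$, then
\begin{equation*}
R^*=K-\frac{K^2P_{n^*}^2}{2n^*}\,M+o(K).
\end{equation*}

\pf The upper bound is Theorem 1 with $n=n^*$. For the lower bound, fix $\epsilon$ and let $\B=\{n:Kp_n\le\epsilon\}$. By concavity, every $n\notin\B$ has $\lambda_n\le\gamma Kp_n$, where
\begin{equation*}
\gamma=\frac{1-(1-\epsilon/K)^K}{\epsilon}\to\frac{1-e^{-\epsilon}}{\epsilon}<1 .
\end{equation*}
Hence $(1-\gamma)\sum_{n\notin\B}Kp_n\le K-\sum_n\lambda_n=o(K)$, and $\lambda(\B)=K-o(K)$. Since $\lambda(A)\le KP_{|A|}$, we also have $\sigma(\lambda\mathbf 1_\B)M\le K^2P_{n^*}^2M/n^*\le K$. Apply Theorem 3 and let $\epsilon\to0$. \done

\head{Theorem 5 (square-root law)} Consider a sequence of systems with $K\to\infty$, $K=o(N)$ and $KM/N\to t<\infty$. If
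\begin{equation}\label{sq}
\limsup P_{\lceil xN\rceil}\le\sqrt x\qquad\text{for every }x\in(0,1],
\end{equation}
then
\begin{equation*}
\lim\frac{\Rcw}{K}=g(t)\quad\text{for every }t,\qquad\text{and}\qquad\lim\frac{R^*}{K}=g(t)\quad\text{for }t\le1 .
\end{equation*}
These limits are attained by the scheme of \cite{man}, which ignores the popularity. If \eqref{sq} fails, then $\liminf\Rcw/K<g(t)$ for all sufficiently small $t>0$.

\pf 1) Assume \eqref{sq}. The upper bound is Lemma 1 with $L=K$. Fix $\epsilon\le1/2$ and let $\B=\{n>\epsilon N\}$. On $\B$ we have $p_n\le1/(\epsilon N)$, so $\lambda_n=(1-o(1))Kp_n\to0$ uniformly. Thus $\lambda(\B)\ge(1-\sqrt\epsilon-o(1))K$.

Let $A\subseteq\B$. If $|A|\le\epsilon^2N$, then $p(A)\le|A|/(\epsilon N)\le\sqrt{|A|/N}$. Otherwise $p(A)\le P_{|A|}\le(1+o(1))\sqrt{|A|/N}$. The error is uniform in $A$, because $P_n$ is monotone in $n$ and $\sqrt x$ is continuous. Hence $\sigma(\lambda\mathbf 1_\B)M\le(t+o(1))K$, and \eqref{lbint} with $c=\mathbf 1_\B$ gives
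\begin{equation*}
\liminf\frac{\Rcw}{K}\ge\frac{2T(1-\sqrt\epsilon)-t}{T(T+1)} .
\end{equation*}
Let $\epsilon\to0$ and maximize over $T$. With the same set $\B$, Theorem 3 gives $\liminf R^*/K\ge1-t/2$, which equals $g(t)$ for $t\le1$.

2) If \eqref{sq} fails, then $P_{\lceil xN\rceil}\to\mu>\sqrt x$ along a subsequence, for some $x$. For $0<t\le x/\mu$, Theorem 1 gives $\liminf\Rcw/K\le1-t\mu^2/(2x)<1-t/2=g(t)$. \done

\head{Theorem 6 (Zipf, $v>1$)} Let the popularity be Zipf with fixed $v>1$, and let $M\to\infty$, $K=\omega(M^{v-1})$ and $K=o(N^v/M)$. Put $n_0=\lceil(KM/\zeta(v))^{1/v}\rceil$, $R_0=n_0/M$ and $\xi=(2v-1)/(4v)$, where $\zeta$ is the Riemann zeta function. Then $\Rcut\sim\frac{v}{v-1}R_0$, and
\begin{equation*}
0.9183<4e^{-4/e}\le4\xi^{4\xi}\le\liminf\frac{\Rcw}{\Rcut}\le\limsup\frac{\Runc}{\Rcut}<1 .
\end{equation*}

\pf The hypotheses give $R_0\to\infty$ and $n_0=o(N)$. Uniformly in $n$, we have $Kp_n\sim M^{-1}(n/n_0)^{-v}$. For fixed $a>0$, we have $\lambda_n\sim Kp_n$ uniformly over $n>an_0$. So, for $0<a<b\le\infty$,
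\begin{equation}\label{riemann}
\sum_{an_0<n\le bn_0}\lambda_n\sim\sum_{an_0<n\le bn_0}Kp_n\sim R_0\int_a^bz^{-v}\,dz .
\end{equation}

1) \emph{Cutoff prefetching.} Apply Lemma 1 with $L=K$ to the first $n_0$ contents and unicast the other requests. Since $g(\tau)\le1/\tau$, the rate is at most $R_0+(1+o(1))R_0/(v-1)$.

Conversely, take schemes with cutoffs $n_1$, and pass to a subsequence on which $n_1/n_0\to x\in[0,\infty]$. If $x=0$, then \eqref{lbcut} with $A=\emptyset$ gives $R/R_0\to\infty$. If $x=\infty$, the same follows from $T=1$ and $A=(\epsilon n_0,n_0]$ by letting $\epsilon\to0$. Otherwise take $A=(\epsilon n_0,n_1]$ and put $s=\int_\epsilon^xz^{-v}dz$. Then \eqref{lbcut} gives
\begin{equation*}
\liminf\frac R{R_0}\ge\frac{x^{1-v}}{v-1}+s\,g(s/x).
\end{equation*}
As $\epsilon\to0$, we have $s\to\infty$ and $sg(s/x)\to x$. The minimum of $x+x^{1-v}/(v-1)$ is $v/(v-1)$, as required.

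2) \emph{The lower bound.} Let $x=\xi^{-1/v}$, and use \eqref{lbreal} with
\begin{equation*}
c_n=\min\big\{1,\,(n/(xn_0))^{v-1/2}\big\}.
\end{equation*}
For all $n$ we have $w_n\le(1+o(1))M^{-1}x^{-v}(n/(xn_0))^{-1/2}$. Since $\sum_{n\in A}n^{-1/2}\le2\sqrt{|A|}$, it follows that $\sigma(w)M\le(4x^{1-2v}+o(1))R_0$. In particular $\sqrt{\sigma(w)M}=o(R_0)$. Also
\begin{equation*}
\liminf\frac1{R_0}\sum_n\lambda_n(2c_n-c_n^2)\ge x^{1-v}\left[\int_0^1(2z^{-1/2}-z^{v-1})\,dz+\int_1^\infty z^{-v}dz\right]=x^{1-v}\frac{(2v-1)^2}{v(v-1)} .
\end{equation*}
Hence
\begin{equation*}
\liminf\frac{\Rcw}{R_0}\ge x^{1-v}\left[\frac{(2v-1)^2}{v(v-1)}-4\xi\right]=\frac v{v-1}\cdot4\xi^{4\xi}.
\end{equation*}
The function $\xi^{4\xi}$ is smallest at $\xi=1/e$.

3) \emph{A better uncoded prefetching.} Define
\begin{equation*}
\eta=1.1^{1/v}-1,\qquad\epsilon=\frac\eta{24},\qquad\theta=\exp\Big(-2\int_\epsilon^{1+\eta}z^{-v}dz\Big),\qquad\frac1q=R_0\Big(1+\frac{9\theta\eta}{16}\Big).
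\end{equation*}
Call content $n$ a \emph{head}, \emph{middle} or \emph{fringe} content if $n/n_0$ lies in $(0,\epsilon]$, $(\epsilon,1]$ or $(1,1+\eta]$, respectively. As in \cite{dec}, caching at level $r$ means that each user stores each bit independently with probability $r$. We realize these probabilities exactly by splitting into subfiles.

Head and middle contents are cached at level $q$. The users who store a bit in this way form its \emph{primary set}. A portion $\theta/2$ of each head subfile is \emph{boosted}: every other user also stores each of its bits independently with probability $3q/(1-q)$, which raises its level to $4q$. A portion $\theta$ of each fringe content is cached at level $q/2$. Nothing else is cached. The memory used is at most $qn_0(1+\frac32\theta\epsilon+\frac12\theta\eta)=M$.

4) \emph{The delivery.} Let $U_1$ and $U_2$ be the sets of users requesting head and middle contents, and let $U=U_1\cup U_2$. Number the users requesting fringe contents $1,\dots,J$. Repeated requests are treated as separate ones. Let $\nu_{a,b}$ be the law of a random subset of $U$ that contains each user of $U_1$ with probability $aq$ and each user of $U_2$ with probability $bq$, independently. We use the same symbol for its marginal on $U\setminus\{k\}$.

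To \emph{send a measure} $y\ge0$ means to send, for each $C\subseteq U$, a packet of length $y(C)$. The packet is the XOR of one slot for each $k\in C$. That slot may hold any bits requested by $k$ and stored by all of $C\setminus\{k\}$, and user $k$ then decodes them. We describe both the slots and the bits of user $k$ by measures on the subsets of $U\setminus\{k\}$. Sending $\nu_{a,b}$ provides the slots $aq\,\nu_{a,b}$ to each user in $U_1$, and the slots $bq\,\nu_{a,b}$ to each user in $U_2$. By independent thinning, bits of law $\nu_{a,b}$ fit into slots of law $\nu_{a',b'}$ and equal total size whenever $a'\le a$ and $b'\le b$.

The baseline delivery sends $\nu_{1,1}/q$ and unicasts to all users outside $U$. We modify it on the event
\begin{equation}\label{good}
(1-q)^{|U_2|+J}\ge\theta,\qquad(1-q)^J\ge\tfrac12 .
\end{equation}
By \eqref{riemann}, Chebyshev's inequality and $\eta<0.1$, this event has probability tending to one.

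Put a bit requested by a user in $U$ into class $i$ if $i$ is the first fringe user in its primary set. For each user, the primary sets of class $i$ have measure $qb_i\nu_{1,1}$, where $b_i=(1-q)^{i-1}$. Bits in no class are delivered by sending $(1-q)^J\nu_{1,1}/q$. Class $i$ is handled in three steps.

\begin{itemize}
\item For each $k\in U_1$, set aside a proportional share, of size $q\theta/4$, of its boosted bits of class $i$. This is possible because $b_i\ge1/2$.
\item Send $y_i=(b_i-\frac\theta4)\nu_{1,1}-\frac\theta2\nu_{1,1/2}$. Fill the slot of $k$ in packet $C$ with bits whose primary set meets $U\setminus\{k\}$ in exactly $C\setminus\{k\}$. We have $y_i\ge0$ by \eqref{good}, because $\nu_{1,1/2}\le(1-q)^{-|U_2|}\nu_{1,1}$. The bits that are neither sent nor set aside have measure
\begin{equation*}
\tfrac{q\theta}2\,\nu_{1,1/2}\quad(k\in U_1),\qquad\qquad\tfrac{q\theta}4\,(\nu_{1,1}+\nu_{1,1/2})\quad(k\in U_2).
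\end{equation*}
\item Send $\theta\nu_{1/2,1/2}$. Its slots $\frac{q\theta}2\nu_{1/2,1/2}$ hold these remaining bits. The cached portion of the content requested by fringe user $i$ has measure exactly $\theta\nu_{1/2,1/2}$ on the subsets of $U$. XOR into packet $C$ the bits of this portion that are stored, within $U$, by exactly $C$. The members of $C$ can cancel them. Fringe user $i$ decodes them, since it stores every bit of class $i$.
\end{itemize}

Each user in $U_1$ is left with set-aside bits of total size $Jq\theta/4$, which are cached at level $4q$ among $U_1$. They are delivered by sending $\frac{J\theta}{16}\nu_{4,0}$. The uncached portions of fringe contents and all remaining requests are unicast.

Since $\sum_ib_i+(1-q)^J/q=1/q$, the coded packets have total length $1/q+J\theta/4+J\theta/16$, while the unicast traffic falls by $J\theta$. The saving over the baseline is $\frac{11}{16}\theta J$. In probability, $J/R_0\to\int_1^{1+\eta}z^{-v}dz\ge\frac{10}{11}\eta$. Therefore
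\begin{equation*}
\limsup\frac{\Runc}{R_0}\le1+\frac{9\theta\eta}{16}+\frac1{v-1}-\frac{10\theta\eta}{16}<\frac v{v-1}.
\end{equation*}
\done

\head{Theorem 7 (Zipf, $v<1$)} Let the popularity be Zipf with fixed $0\le v<1$, and let $K\to\infty$, $K=o(N)$ and $KM/N\to t\in(0,\infty)$. Then
\begin{equation*}
\lim\frac{\Rcut}K=f_v(t):=\min_{0<x\le1}\big\{1-x^{1-v}+x^{1-v}g(tx^{-v})\big\}.
\end{equation*}
If $v\le1/2$, then $\Rcw/K\to f_v(t)=g(t)$ for every $t$, and $R^*/K\to g(t)$ for $t\le1$. If $v>1/2$, then $\limsup\Rcw/K<f_v(t)\le g(t)$ for every $t$.

\pf 1) We have $P_{\lceil xN\rceil}\to x^{1-v}$, and $\lambda_n\sim Kp_n$ uniformly over $n>\epsilon N$ for each fixed $\epsilon>0$. The expression in braces is continuous, tends to $1$ as $x\to0$, and equals $g(t)<1$ at $x=1$. So its minimum exists, and Theorem 1 gives $\limsup\Rcut/K\le f_v(t)$.

Conversely, pass to a subsequence of cutoff schemes with $n_1/N\to x$. If $x>0$, then \eqref{lbcut} with $A=[n_1]$ bounds $\liminf R/K$ from below by the expression in braces. If $x=0$, then $A=\emptyset$ gives $\liminf R/K\ge1$.

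2) For $v\le1/2$, condition \eqref{sq} holds. The claims follow from Theorem 5 and $\Rcw\le\Rcut$.

3) Let $v>1/2$. Take a minimizer $x$, and put $\tau=tx^{-v}$, $T=\lceil\tau\rceil$ and $a=\tau-T+1\in(0,1]$. Apply Lemma 1 to the first $\lceil xN\rceil$ contents, with this $\tau$ and with $L=\lceil KP_{\lceil xN\rceil}+K^{2/3}\rceil$. As in Theorem 1, this gives rate at most $(f_v(t)+o(1))K$, with memory $(1+o(1))M$. A part of size $a$ of each of these contents is coded with the integer parameter $T$. We change only the treatment of that part.

Fix $y\in(0,x)$ and let $\ell=\lfloor Ky^{1-v}/2\rfloor$. With probability tending to one, at most $L$ users request cached contents and at least $\ell$ users request contents $n\le yN$. Outside this event we unicast. On it, choose $\ell$ of the latter users, and omit the packets \eqref{xor} in which $C$ consists of chosen users only. No other user is affected. Each chosen user misses $\binom{\ell-1}T$ coordinates, which is a fraction
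\begin{equation*}
\pi=\binom{\ell-1}T\Big/\binom LT\ \longrightarrow\ \pi_0=\left(\frac{y^{1-v}}{2x^{1-v}}\right)^T>0
\end{equation*}
of the part. The omitted packets have total length $a\binom\ell{T+1}/\binom LT=a\pi\ell/(T+1)$.

A chosen user now knows its part modulo a subspace of dimension $\binom{\ell-1}T$. The number of subspaces that can occur is bounded independently of the field. Over a large enough field, there is therefore a single linear map $\phi$ into $\mathbb F^{\binom{\ell-1}T}$ that is injective on all of them. Indeed, each condition is the nonvanishing of a determinant, which is a nonzero polynomial in the entries of $\phi$. It thus suffices to give each chosen user the image of its part under $\phi$.

These images, for $n\le yN$, form an auxiliary library whose items have size $a\pi$ and do not depend on $d$. Cache it by Lemma 1 with $L=K$, using extra memory $a\pi\sqrt y\,M$. Since $g(s)\le1/s$, its delivery costs at most $a\pi\sqrt y\,N/M$.

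The total memory is now at most $(1+\delta)M$, where $\delta=a\pi_0\sqrt y+o(1)$. To restore the memory constraint, apply the whole scheme to a fraction $1/(1+\delta)$ of every content and unicast the rest. This costs at most $\delta K$. Altogether,
\begin{equation*}
\limsup\frac{\Rcw}K\le f_v(t)-a\pi_0\left[\frac{y^{1-v}}{2(T+1)}-\Big(1+\frac1t\Big)\sqrt y\right].
\end{equation*}
Since $1-v<1/2$, the bracket is positive for small $y$. \done

\head{Remark} The improvements constructed in Theorems 6 and 7 are constant fractions of the rate, but the constants proved are very small. We have not determined the optimal leading constant for $v>1/2$, and we have not treated $v=1$. Theorems 3 and 4, and the statements about $R^*$ for $t\le1$, allow coding across contents in the caches. The other converses do not.

\end{document}
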